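# Exact Recovery and Global Linear Convergence of a Quantum State Estimator With Sparse Disturbance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Cong, Ling, and Li estimate a density matrix with sparse outliers by an inexact alternating direction method of multipliers (I-ADMM). They prove that it converges to some minimizer of a convex program, without a rate. Under their stepsize conditions and for noise-free data, we prove convergence to the true state and disturbance, from every starting point and at an explicit linear rate, with high probability in the following model. The state is a random rank-r state of n qubits, d = 2ⁿ, and the disturbance has a random support of expected size sd and random signs. On the order of d(rn³ + sn² + n⁵) random Pauli measurements suffice, provided that this number is at most d². It is within a polylogarithmic factor of the number of unknowns. With the standard weight and start, the number of iterations per digit of accuracy is polynomial in n, r, s, and the inverse sampling rate when the outliers have size of order 1/√d. For an arbitrary measurement operator, we prove linear convergence for almost every state of a given rank that the program recovers uniquely.**

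***Index Terms*—Alternating direction method of multipliers (ADMM), exact recovery, linear convergence, Pauli measurements, quantum state estimation (QSE).**

## I. Introduction

Quantum state estimation (QSE) reconstructs the $d\times d$ density matrix of $n$ qubits, $d=2^n$, from expectation values of observables. A state of rank $r$ is determined by $rd\,\mathrm{polylog}(d)$ random Pauli observables [2]–[4], and positivity can take the place of nuclear norm minimization [5].

Zhang, Cong, Ling, and Li [1] consider a state to which an unknown sparse matrix is added before measurement. They formulate a convex program and solve it by I-ADMM. Their Theorem 1 states that, under two stepsize inequalities, the iterates converge to an optimal primal-dual point. It does not say whether the limit is the state that was measured, or how many iterations are needed to approach it.

The first question is one of low-rank plus sparse recovery. Candès, Li, Ma, and Wright [6] treat observations of the matrix entries. The closest result to ours is that of Wright, Ganesh, Min, and Ma [7], who obtain a nearly optimal measurement count for a uniformly random measurement subspace. Tanner and Vary [8] work under a restricted isometry property for low-rank plus sparse matrices. Pauli measurements behave differently. Each matrix entry is seen by only $d$ of the $d^2$ Pauli operators, so at sampling rate $\eta<1$ some matrices with about $\eta d$ nonzero entries are invisible. Ma and Shang [9] study tomography with outliers in the vector of outcomes, which is a different corruption model.

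For the second question, linear rates for ADMM are known under calmness of the optimality system [10]. In semidefinite programming, local linear convergence holds when the limit is strictly complementary [11], [12]. Kang [13] obtains eventual linear convergence for certain degenerate moment relaxations, without a bound on the time at which it begins. Restarted methods achieve explicit linear rates for sharp recovery problems [14], [15]. None of these results gives an iteration count for I-ADMM in terms of the size of the tomography problem. Other work enlarges the admissible stepsizes [16], [17]; we keep those of [1].

We answer both questions for the unmodified algorithm.

1. In a random Pauli model with a nearly optimal number of measurements, I-ADMM converges to the true state and disturbance at an explicit linear rate (Theorem 1). To our knowledge, even exact recovery was not known at this measurement count.
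2. A recovery certificate yields a linear rate that holds from the first iteration (Theorem 2). The multiplier need not be unique, and the limit need not be strictly complementary.
3. For every measurement operator, such a certificate exists for almost every uniquely recovered state of a given rank (Theorem 3).

The certificate is built with Gross's golfing scheme [3], the splitting into a low-rank and a sparse part from [6], and the idea of [7] of upgrading a certificate for full observations. The additional observation is that the upgrade works for Pauli sampling when the starting certificate has uniformly small Pauli coefficients. A single lemma, applied twice with the entry and Pauli bases exchanged, supplies the low-rank part with this property and then performs the upgrade.

Section II describes the problem and Section III the algorithm. Section IV states the results, Section V specializes them to the parameters used in [1], and Section VI concludes. Proofs are in the Appendix.

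*Notations:* The nuclear, Frobenius, and spectral norms are $\|\cdot\|_*$, $\|\cdot\|_F$, and $\|\cdot\|_{\rm op}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For vectors and tuples of matrices, $\|\cdot\|$ is the Euclidean norm. We put $(X|Y)=\mathrm{tr}(X^{\rm H}Y)$ and $\langle X,Y\rangle=\mathrm{Re}(X|Y)$. The matrix units $E_{ij}$ form the entry basis. The orthogonal projection onto a subspace $K$ is $\mathcal P_K$, and $\mathcal P_K^\perp=I-\mathcal P_K$. A set of basis elements is identified with its span. We write $f\lesssim g$ if $f$ is at most a constant times $g$. These constants, and $c>0$, depend only on the parameters $\tau_1,\tau_2,\kappa,\lambda_{\max}$ of Section III.

## II. QSE With Sparse Disturbance

Let $C$ be the set of $d\times d$ density matrices and $\mathcal A:\mathbb C^{d\times d}\to\mathbb C^m$ a linear operator. The data are $b=\mathcal A(\ddot\rho+\ddot S)$, where $\ddot\rho\in C$ has rank $r$ and $\ddot S\in\mathbb R^{d\times d}$. The estimator of [1] is

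$$\min_{\rho\in C,\ S\in\mathbb R^{d\times d}}\ \|\rho\|_*+\gamma\|S\|_1\quad\text{s.t.}\quad\mathcal A(\rho+S)=b.\tag{1}$$

Since $\|\rho\|_*=1$ on $C$, the minimizers do not depend on $\gamma>0$.

Let $\Pi$ be the projector onto the range of $\ddot\rho$, let $\Pi^\perp=I-\Pi$, and let $\lambda_r$ be the smallest nonzero eigenvalue of $\ddot\rho$. Let $\Omega$ be the support of $\ddot S$ and $\sigma=\min_\Omega|\ddot S_{ij}|$, with $\sigma=\infty$ if $\ddot S=0$.

The *random model* has three independent ingredients.

- **Measurements.** The $d^2$ Kronecker products of $n$ Pauli matrices, divided by $\sqrt d$, form the orthonormal Pauli basis. Each element $\omega$ is selected independently with probability $\eta\in(0,1]$, and $\mathcal A(X)$ lists the selected coefficients $(\omega|X)$. Thus $\mathcal A\mathcal A^{\rm H}=I$.
- **State.** $\ddot\rho=\Psi\Psi^{\rm H}/\mathrm{tr}(\Psi\Psi^{\rm H})$, where $\Psi\in\mathbb C^{d\times r}$ has independent standard complex Gaussian entries.
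- **Disturbance.** Each position lies in $\Omega$ independently with probability $s/d$, and the signs on $\Omega$ are independent and uniform. The magnitudes are arbitrary. Alternatively, the upper triangle is drawn in this way and $\ddot S$ is symmetric.

This follows the experimental model of [1], with independent selections in place of fixed sample sizes. In the symmetric variant $b$ is real. Otherwise it may be complex, so we allow complex multipliers.

## III. I-ADMM

Let $\mathcal A_1$ and $\mathcal A_2$ be the restrictions of $\mathcal A$ to Hermitian and to real matrices. Their adjoints $\mathcal A_1^*y$ and $\mathcal A_2^*y$ are the Hermitian part and the real part of $\mathcal A^{\rm H}y$.

The penalty parameter $\alpha$ of [1] enters the iteration only through $\gamma/\alpha$ and $y/\alpha$. We therefore set $\alpha=1$. For any other $\alpha>0$, read $\gamma/\alpha$ for $\gamma$ and $y/\alpha$ for $y$ throughout. I-ADMM is then

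$$\begin{aligned}
\rho^{k+1}&=\mathrm{proj}_C\big(\rho^k-\tau_1\mathcal A_1^*(\mathcal A(\rho^k+S^k)-b-y^k)\big),\\
S^{k+1}&=\mathrm{shrink}_{\gamma\tau_2}\big(S^k-\tau_2\mathcal A_2^*(\mathcal A(\rho^{k+1}+S^k)-b-y^k)\big),\\
y^{k+1}&=y^k-\kappa\big(\mathcal A(\rho^{k+1}+S^{k+1})-b\big),
\end{aligned}\tag{2}$$

where shrink is entrywise soft thresholding. We write $u^k=(\rho^k,S^k,y^k)$. A starting point has any Hermitian $\rho^0$, any real $S^0$, and any $y^0$.

Let $\lambda_{\max}$ be the largest eigenvalue of $\mathcal A^{\rm H}\mathcal A$. The hypothesis of [1, Th. 1] on the positive stepsizes is

$$\tau_1\lambda_{\max}<1,\qquad\tau_2\lambda_{\max}+\kappa<2.\tag{3}$$

## IV. Main Results and Convergence Analysis

*Theorem 1:* There is an absolute constant $c_0$ with the following property. In the random model, suppose that

$$\eta d\ge c_0\,(rn^3+sn^2+n^5).\tag{4}$$

Then, with probability at least $1-d^{-2}$, the pair $(\ddot\rho,\ddot S)$ is the unique solution of (1), and the following holds for every $\gamma>0$, all stepsizes satisfying (3), and every starting point. Put

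$$\Lambda=\frac{rn^3+sn^2+n^5}{\eta},\qquad\vartheta=\gamma\sqrt d,\qquad R=\|u^0-(\ddot\rho,\ddot S,0)\|+\vartheta\sqrt\Lambda,$$

$$N=\frac{\Lambda R^2}{\vartheta^2}\Big(1+rR+\frac\gamma\sigma\Big).$$

The iterates converge to an optimal primal-dual point $u^*=(\ddot\rho,\ddot S,y^*)$, and for all $k\ge1$

$$\|u^k-u^*\|\lesssim R\,e^{-ck/N},\qquad\|(\rho^k-\ddot\rho,\,S^k-\ddot S)\|\lesssim\frac{\sqrt\Lambda\,R^2}{\vartheta\sqrt k}.\tag{5}$$

*Proof:* See Appendix B. ■

The expected number of measurements is $\eta d^2$, and the number of real unknowns is of order $(r+s)d$. Hence (4) exceeds the parameter count by a factor of at most $\mathcal O(\log^5d)$.

The rates come from a deterministic statement, valid for any $\mathcal A$. We call $(\ddot\rho,\ddot S)$ *certified* if there are a vector $y^\circ$ and positive numbers $\mu,\delta,a_1,a_2$ with the following two properties.

**(C1)** For some real $t$ we have $\mathcal A_1^*y^\circ=tI-Z^\circ$, where $Z^\circ\Pi=0$ and $Z^\circ\succeq\mu\Pi^\perp$. The matrix $Q^\circ=\mathcal A_2^*y^\circ$ equals $\gamma\,\mathrm{sign}(\ddot S)$ on $\Omega$, and $|Q^\circ_{ij}|\le\gamma-\delta$ off $\Omega$.

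**(C2)** For every traceless Hermitian $D$ and every real $E$,

$$\|(D,E)\|\le a_1\|\mathcal A(D+E)\|+a_2\Gamma(D,E),$$

where $\Gamma(D,E)=\mu\|\Pi^\perp D\Pi^\perp\|_*+\delta\|\mathcal P_\Omega^\perp E\|_1$.

*Theorem 2:* Suppose that (3) holds and $(\ddot\rho,\ddot S)$ is certified. For any starting point, put $u^\circ=(\ddot\rho,\ddot S,y^\circ)$ and

$$R_\circ=\|u^0-u^\circ\|,\qquad L=1+a_1+a_2R_\circ,\qquad N_\circ=L^2\Big(1+\frac{R_\circ+\|y^\circ\|}{\lambda_r}+\frac\gamma\sigma\Big).$$

Then $(\ddot\rho,\ddot S)$ is the unique solution of (1), the iterates converge to an optimal primal-dual point $u^*$, and for all $k\ge1$

$$\|u^k-u^*\|\lesssim R_\circ e^{-ck/N_\circ},\qquad\|(\rho^k-\ddot\rho,\,S^k-\ddot S)\|\lesssim\frac{LR_\circ}{\sqrt k}.\tag{6}$$

The term $\gamma/\sigma$ can be omitted if $S^k$ and $\ddot S$ have the same signs on $\Omega$ for all $k\ge1$.

*Proof:* See Appendix A. ■

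Being certified is almost no stronger than being recovered.

*Theorem 3:* Fix any $\mathcal A$, $\ddot S$, and $r$. Let $\mathcal E$ be the set of rank-$r$ states $\ddot\rho$ for which $(\ddot\rho,\ddot S)$ is the unique solution of (1) with $b=\mathcal A(\ddot\rho+\ddot S)$. For every $\ddot\rho\in\mathcal E$ outside a null set of the manifold of rank-$r$ states, the pair is certified. For such a state, under (3), I-ADMM converges linearly from every starting point.

*Proof:* See Appendix C. ■

*Remark 1:* Theorem 2 can be applied with a late iterate as the starting point. The signs on $\Omega$ are eventually correct, so the bound on the asymptotic rate does not involve $\sigma$.

If $y^*$ itself satisfies (C1) with some margins, we may also take $y^\circ=y^*$. This changes $a_2$ but not $a_1$, and $R_\circ$ tends to zero as the starting index grows. In the setting of Theorem 1, the asymptotic convergence factor is then at most $\exp(-c\eta/(1+r\|y^*\|))$.

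## V. Iteration Counts for the Standard Parameters

The experiments of [1] use the weight $d^{-1/2}$, the penalty $\alpha=8$, and $u^0=0$. In our normalization this gives $\vartheta=1/8$. Suppose that the event of Theorem 1 occurs and that $\|\ddot S\|_F^2\lesssim\Lambda$. Then $R\lesssim\sqrt\Lambda$, and an error $\epsilon\le1/2$ is reached after

$$\mathcal O\Big(\Lambda^2\Big(r\sqrt\Lambda+\frac1{\sigma\sqrt d}\Big)\log\frac\Lambda\epsilon\Big)$$

iterations. Whatever the value of $\sigma$, the normalized distance used in [1] satisfies

$$\|\rho^k-\ddot\rho\|_F^2/\|\ddot\rho\|_F^2\lesssim r\Lambda^3/k.$$

For example, let all outliers have size of order $d^{-1/2}$. Appendix B shows that $|\Omega|\lesssim(s+n)d$, so the condition on $\|\ddot S\|_F$ holds. Each digit of accuracy then costs $\mathcal O(r\Lambda^{5/2})$ iterations, a bound in which the dimension appears only through $n$.

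These estimates describe scaling. We have not computed the constants, and we do not claim that the powers in $N$ are optimal. Condition (4) limits the fraction of corrupted entries to order $\eta/n^2$, and it does not cover the five-qubit experiments of [1]. Theorems 2 and 3 hold in every dimension.

## VI. Conclusion

Under the stepsize conditions of [1] and with noise-free data, I-ADMM converges linearly for almost every uniquely recovered state of a given rank. In the random Pauli model, exact recovery holds at a nearly optimal measurement count, with a rate that is explicit from the first iteration. The best possible dependence of this rate on $r$, $s$, and $\eta$, and the effect of measurement noise, are not settled here.

## Appendix A: Proof of Theorem 2

We first establish a descent inequality. We then bound the primal and dual errors by the amount of descent, and combine the bounds.

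Write $I_C$ for the indicator function of $C$. For $\rho\in C$,

$$\partial I_C(\rho)=\{tI-Z:\ t\in\mathbb R,\ Z\succeq0,\ Z\rho=0\}.$$

A feasible triple is primal-dual optimal exactly when $\mathcal A_1^*y\in\partial I_C(\rho)$ and $\mathcal A_2^*y\in\gamma\partial\|S\|_1$. These triples form a closed convex set $\mathcal U$ of fixed points of (2). By (C1), $u^\circ\in\mathcal U$.

*Step 1 (descent):* This is the computation of [1, Appendix], applied to two trajectories and with the monotonicity term retained. Define

$$\Delta^k=u^{k+1}-u^k=(\Delta\rho,\Delta S,\Delta y),\qquad z=\mathcal A(\rho^{k+1}+S^{k+1})-b=-\Delta y/\kappa,$$

$$G_1=\tau_1^{-1}I-\mathcal A_1^*\mathcal A_1,\qquad G=\mathrm{diag}(G_1,\tau_2^{-1}I,\kappa^{-1}I).$$

By (3), $G$ is positive definite, and $\|u\|_G=\langle u,Gu\rangle^{1/2}$ is equivalent to $\|u\|$. With $w=y^{k+1}+(\kappa-1)z+\mathcal A\Delta S$, the first two lines of (2) say that

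$$P:=\mathcal A_1^*w-G_1\Delta\rho\in\partial I_C(\rho^{k+1}),\qquad Q:=\mathcal A_2^*w-\Delta S/\tau_2\in\gamma\partial\|S^{k+1}\|_1.$$

In particular,

$$\|z\|+\|P-\mathcal A_1^*y^{k+1}\|_F+\|Q-\mathcal A_2^*y^{k+1}\|_F\lesssim\|\Delta^k\|.\tag{7}$$

Let bars denote differences between two trajectories, and put $g=\langle\bar\rho^{k+1},\bar P\rangle+\langle\bar S^{k+1},\bar Q\rangle$. Monotonicity of subdifferentials gives $g\ge0$. Substituting for $\bar P$ and $\bar Q$ gives

$$g=-\langle\bar u^{k+1},G\bar\Delta^k\rangle+(\kappa-1)\|\bar z\|^2+\langle\bar z,\mathcal A\Delta\bar S\rangle.$$

Therefore

$$\begin{aligned}\|\bar u^k\|_G^2-\|\bar u^{k+1}\|_G^2
&=2g+\langle\Delta\bar\rho,G_1\Delta\bar\rho\rangle+\tau_2^{-1}\|\Delta\bar S\|_F^2+(2-\kappa)\|\bar z\|^2-2\langle\bar z,\mathcal A\Delta\bar S\rangle\\
&\ge2g+c\|\bar\Delta^k\|^2,\end{aligned}\tag{8}$$

because $\tau_2\lambda_{\max}<2-\kappa$.

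Comparing with the constant trajectory $u^\circ$ gives $\|u^k-u^\circ\|\lesssim R_\circ$ and $\sum_k\|\Delta^k\|^2\lesssim R_\circ^2$. Comparing with the shifted trajectory shows that $\|\Delta^k\|_G$ is nonincreasing. Hence

$$\|\Delta^k\|\lesssim R_\circ/\sqrt{k+1}.\tag{9}$$

*Step 2 (primal error):* For $\rho\in C$ and real $S$, condition (C1) gives

$$\langle Z^\circ,\rho\rangle+\gamma\|S\|_1-\langle Q^\circ,S\rangle\ge\Gamma(\rho-\ddot\rho,S-\ddot S).\tag{10}$$

If $(\rho,S)$ is feasible, the left side equals $\gamma\|S\|_1-\gamma\|\ddot S\|_1$. So $\Gamma$ vanishes at any minimizer, and (C2) proves uniqueness.

Now write $(\rho,S,y)=u^{k+1}$, $(D,E)=(\rho-\ddot\rho,S-\ddot S)$, and $P=tI-Z$ with $Z\succeq0$, $Z\rho=0$. For $v=(\ddot\rho,\ddot S,y_v)\in\mathcal U$, write likewise $\mathcal A_1^*y_v=t_vI-Z_v$ and $Q_v=\mathcal A_2^*y_v$. When the second trajectory is the constant $v$, the term $g$ is

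$$g(v)=\big[\langle Z_v,\rho\rangle+\gamma\|S\|_1-\langle Q_v,S\rangle\big]+\langle Z,\ddot\rho\rangle+\big[\gamma\|\ddot S\|_1-\langle Q,\ddot S\rangle\big].\tag{11}$$

All three terms are nonnegative. By (10), the definition of $g$, and (7),

$$\Gamma(D,E)\le g(u^\circ)=\langle z,y-y^\circ\rangle+\langle D,P-\mathcal A_1^*y\rangle+\langle E,Q-\mathcal A_2^*y\rangle\lesssim R_\circ\|\Delta^k\|.$$

Condition (C2) now yields

$$\|(D,E)\|\lesssim L\|\Delta^k\|.\tag{12}$$

Together with (9), this proves the second bound in (6).

*Step 3 (dual error):* Fix $v\in\mathcal U$. We first replace $P$ and $Q$ by subgradients at the solution. Let $P'=tI-\Pi^\perp Z\Pi^\perp$. Let $Q'$ equal $\gamma\,\mathrm{sign}(\ddot S)$ on $\Omega$ and $Q$ elsewhere.

Since $t$ is the largest eigenvalue of $P$, we have $\|Z\|_{\rm op}\le2\|P\|_{\rm op}\lesssim R_\circ+\|y^\circ\|$. By (11),

$$\|P'-P\|_F^2\le2\|Z\Pi\|_F^2\le2\|Z\|_{\rm op}\mathrm{tr}(Z\Pi)\lesssim\frac{R_\circ+\|y^\circ\|}{\lambda_r}\,g(v).$$

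The last term of (11) equals $\sum_\Omega|\ddot S_{ij}||Q'_{ij}-Q_{ij}|$, and $|Q'_{ij}-Q_{ij}|\le2\gamma$. Thus $\|Q'-Q\|_F^2\le2\gamma g(v)/\sigma$. If $S$ has the correct signs on $\Omega$, then $Q'=Q$.

Put $F_1=P'-\mathcal A_1^*y$, $F_2=Q'-\mathcal A_2^*y$, and $\varphi=\|(F_1,F_2)\|$. With (7), we have shown that

$$L^2\varphi^2\lesssim N_\circ\big(\|\Delta^k\|^2+g(v)\big).\tag{13}$$

On pairs with traceless first component, the linear functional defined by $(F_1,F_2)$ is dominated by $\varphi$ times the right side of (C2). That side is a sum of three seminorms. The sum rule for subdifferentials at the origin therefore gives

$$F_1=\mathcal A_1^*h+W+t'I,\qquad F_2=\mathcal A_2^*h+V,$$

where $t'$ is real, $W=\Pi^\perp W\Pi^\perp$ is Hermitian, $V$ is real and vanishes on $\Omega$, and

$$\|h\|\le a_1\varphi,\qquad\|W\|_{\rm op}\le\theta\mu,\qquad\|V\|_\infty\le\theta\delta,\qquad\theta:=a_2\varphi.$$

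We absorb $W$ and $V$ by mixing with the strictly feasible point $y^\circ$, as in Robinson's error bound [18]. Set $\hat y=(y+h+\theta y^\circ)/(1+\theta)$. Then:

- $(1+\theta)\mathcal A_1^*\hat y$ is a multiple of $I$ minus $\Pi^\perp Z\Pi^\perp+W+\theta Z^\circ$. The latter matrix is positive semidefinite and annihilates $\ddot\rho$.
- $\mathcal A_2^*\hat y=(Q'-V+\theta Q^\circ)/(1+\theta)$ equals $\gamma\,\mathrm{sign}(\ddot S)$ on $\Omega$. Off $\Omega$, its entries have modulus at most $(\gamma+\theta\delta+\theta(\gamma-\delta))/(1+\theta)=\gamma$.

Hence $(\ddot\rho,\ddot S,\hat y)\in\mathcal U$, and

$$\|\hat y-y\|\le\|h\|+\theta\|y^\circ-y\|\lesssim L\varphi.\tag{14}$$

*Step 4 (rate):* Let $e_k$ be the $G$-distance from $u^k$ to $\mathcal U$, and choose $v$ attaining it. By (12)–(14) and then (8),

$$e_{k+1}^2\lesssim N_\circ\big(\|\Delta^k\|^2+g(v)\big)\lesssim N_\circ(e_k^2-e_{k+1}^2).$$

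Since $N_\circ\ge1$, this gives $e_k\le e_0\exp(-ck/N_\circ)$, and $e_0\lesssim R_\circ$. Distances to $v$ do not increase, so $\|u^j-u^k\|_G\le2e_k$ for $j\ge k$. The iterates thus converge to some $u^*\in\mathcal U$ with $\|u^k-u^*\|_G\le2e_k$. ■

## Appendix B: Proof of Theorem 1

We verify (C1) and (C2) and apply Theorem 2. Put $\varepsilon=\sqrt{\Lambda/d}$. By (4), $\varepsilon\le c_0^{-1/2}$ and $d\ge c_0$. The constants in the probabilistic estimates are absolute, and $c_0$ is chosen last. We use $\mathcal O(nd^2)$ estimates, each of which fails with probability at most $d^{-10}$, so a union bound gives the stated probability.

We need two published tools.

*Matrix Bernstein inequality* [19, Th. 1.6]. Let $\zeta_i$ be independent Bernoulli variables with mean $q$, and let $M_i$ be fixed matrices with at most $d^2$ rows and columns. With probability at least $1-d^{-10}$,

$$\Big\|\sum_i(\zeta_i/q-1)M_i\Big\|_{\rm op}\lesssim\sqrt{\frac{nv}q}+\frac nq\max_i\|M_i\|_{\rm op},\tag{15}$$

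where $v=\max\{\|\sum_iM_iM_i^{\rm H}\|_{\rm op},\|\sum_iM_i^{\rm H}M_i\|_{\rm op}\}$.

*Restricted isometry* [20]. Let $\Phi$ be $\eta^{-1/2}$ times the matrix obtained by keeping each row of the orthogonal $d\times d$ Walsh–Hadamard matrix independently with probability $\eta$. If $\eta d$ is at least a large constant times $\ell n^5$, then with probability at least $1-d^{-10}$,

$$\tfrac12\|x\|^2\le\|\Phi x\|^2\le\tfrac32\|x\|^2\quad\text{for all $\ell$-sparse }x.\tag{16}$$

In the symmetric variant of the model, positions are selected and signed in pairs. Every random sum over positions then splits into two sums of independent terms, so all estimates hold with larger constants.

*Lemma 1:* Let $\{B_i\}$ and $\{B_i'\}$ be the entry basis and the Pauli basis, in either order. Write $|X|=\max_i|(B_i|X)|$ and $|X|'=\max_i|(B_i'|X)|$. Let $K$ be a complex subspace with $\|\mathcal P_KB_i\|_F^2\le\nu$ for all $i$, where $\nu\ge1/d$. Let $J$ contain each $B_i$ with probability $p$, independently or in independent groups of at most two. Assume that $p$ is at least a large constant times $\nu n^2$. For fixed $X$, the following hold outside an event of probability $\mathcal O(nd^{-8})$.

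(a) We have $\|\mathcal P_K(p^{-1}\mathcal P_J-I)\mathcal P_K\|_{\rm op}\le\frac12$, and $\|\mathcal P_K(p^{-1}\mathcal P_J-I)B_j'\|_F\lesssim\sqrt{\nu n/p}$ for all $j$.

(b) There is $Y$ in the span of $J$ with $\mathcal P_KY=\mathcal P_KX$ and

$$|Y|\lesssim|X|/p,\qquad|Y-X|'\lesssim\sqrt{n/p}\,|X|,\qquad\|Y-X\|_{\rm op}\lesssim\sqrt{nd/p}\,|X|.$$

*Proof:* Note that $|(B_i|B_j')|\le d^{-1/2}\le\sqrt\nu$. For (a), apply (15) to the rank-one operators $(\mathcal P_KB_i|\cdot)\mathcal P_KB_i$, and to the vectorizations of $(B_i|B_j')\mathcal P_KB_i$. In both cases $v\le\nu$ and $\|M_i\|_{\rm op}\le\nu$.

For (b), represent $J$ as the union of independent samples $J_1,\dots,J_{5n}$ with selection probabilities

$$q_l\ge\frac p2\Big(2^{-l}+\frac1{5n}\Big),\qquad\prod_l(1-q_l)=1-p.$$

This is possible because the lower bounds sum to at most $p$. Each $q_l$ is at least a large constant times $\nu n$. Define

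$$X_0=X,\qquad W_l=(q_l^{-1}\mathcal P_{J_l}-I)X_{l-1},\qquad X_l=-\mathcal P_KW_l.$$

Conditionally on $X_{l-1}$, for any fixed matrix $F$, (15) gives

$$|(F|W_l)|\lesssim\Big(\sqrt{n/q_l}\,\|F\|_F+(n/q_l)|F|\Big)|X_{l-1}|.$$

For $F=\mathcal P_KB_j$ we have $\|F\|_F\le\sqrt\nu$ and $|F|\le\nu$. For $F=\mathcal P_K^\perp B_j'$ we have $\|F\|_F\le1$ and $|F|\le2\sqrt\nu$. These two choices give

$$|X_l|\le\tfrac14|X_{l-1}|,\qquad|\mathcal P_K^\perp W_l|'\lesssim\sqrt{n/q_l}\,|X_{l-1}|.\tag{17}$$

Next take $M_i=(B_i|X_{l-1})\mathcal P_K^\perp B_i$ in (15). For a unit vector $x$ and an orthonormal basis $\{f_j\}$ of $\mathbb C^d$, Parseval's identity gives

$$\sum_i\|(\mathcal P_K^\perp B_i)^{\rm H}x\|^2=\sum_j\|\mathcal P_K^\perp(xf_j^{\rm H})\|_F^2\le d.$$

The same bound holds without the conjugate transpose on $\mathcal P_K^\perp B_i$. Thus $v\le d|X_{l-1}|^2$. Since $\|M_i\|_{\rm op}\le|X_{l-1}|$ and $n/q_l\le d$,

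$$\|\mathcal P_K^\perp W_l\|_{\rm op}\lesssim\sqrt{nd/q_l}\,|X_{l-1}|.\tag{18}$$

By construction,

$$Y':=\sum_lq_l^{-1}\mathcal P_{J_l}X_{l-1}=X+\sum_l\mathcal P_K^\perp W_l-X_{5n},$$

and $\|X_{5n}\|_F\le d\,4^{-5n}|X|=d^{-9}|X|$. By (a), we may define

$$Y''=\mathcal P_J(\mathcal P_K\mathcal P_J\mathcal P_K)^{-1}X_{5n},$$

with the inverse taken on $K$. Then $\mathcal P_KY''=X_{5n}$ and $\|Y''\|_F\le2p^{-1}d^{-9}|X|\le|X|$.

Take $Y=Y'+Y''$. The three bounds follow from (17) and (18), since $\sum_l4^{-l}q_l^{-1}\lesssim p^{-1}$ and $\sum_l4^{-l}q_l^{-1/2}\lesssim p^{-1/2}$. ■

From now on, $|X|_{\rm P}$ is the largest modulus of a Pauli coefficient of $X$, and $\bar r=r+n$. Let $T=\{X:\Pi^\perp X\Pi^\perp=0\}$, so that

$$\|\mathcal P_TX\|_F^2\le\|\Pi X\|_F^2+\|X\Pi\|_F^2.$$

We reveal the state, the support, the signs, and the measurements in that order.

*Step 1 (the state):* Since $r\le d/c_0$, the singular values of $\Psi$ lie in $[\sqrt d/2,2\sqrt d]$ except with probability exponentially small in $d$ [21]. Hence $\lambda_r\gtrsim1/r$.

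Put $\Pi_0=\Pi-(r/d)I$. Unitary invariance gives $d\,\Pi_0=\mathbb E[\Psi\Psi^{\rm H}-rI\mid\Pi]$. Let $F$ be Hermitian with $\|F\|_F\le1$ and eigenvalues $\phi_i$. Then $\langle F,\Psi\Psi^{\rm H}-rI\rangle$ has the law of $\sum_{i\le d,\,j\le r}\phi_i(\xi_{ij}-1)$, with independent standard exponential $\xi_{ij}$. Its moment generating function is at most $e^{rt^2}$ for $|t|\le1/2$.

By Jensen's inequality the same bound holds for $\langle F,d\,\Pi_0\rangle$. Chernoff's bound then gives $|\langle F,d\,\Pi_0\rangle|\lesssim\sqrt{rn}+n$. We apply this to the Pauli basis and to the two Hermitian components of each $E_{ij}$, and obtain

$$\|\Pi_0\|_\infty+|\Pi_0|_{\rm P}\lesssim\frac{\sqrt{\bar rn}}d,\qquad\|\mathcal P_TE_{ij}\|_F^2\le\Pi_{ii}+\Pi_{jj}\lesssim\frac{\bar r}d.\tag{19}$$

*Step 2 (the support):* Apply Lemma 1 to the entry basis, with $K=T$, $J=\Omega^c$, $p=1-s/d\ge1/2$, and $X=\Pi_0$. Its hypothesis follows from (4) and (19). Part (b) gives a matrix $Y_L$ that vanishes on $\Omega$, with $Y_L-\Pi_0\in T^\perp$ and

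$$\sqrt d\,\|Y_L\|_\infty\lesssim\varepsilon,\qquad\|Y_L-\Pi_0\|_{\rm op}\lesssim\varepsilon,\qquad|Y_L|_{\rm P}\lesssim n\sqrt{\bar r}/d.\tag{20}$$

Part (a) gives $\|\mathcal P_\Omega\mathcal P_T\|_{\rm op}^2\le3/4$. Consequently the sum $K:=T+\Omega$ is direct, and $\|X_1\|_F+\|X_2\|_F\lesssim\|X_1+X_2\|_F$ for $X_1\in T$ and $X_2$ supported on $\Omega$. By duality,

$$\|\mathcal P_KX\|_F\lesssim\|\mathcal P_TX\|_F+\|\mathcal P_\Omega X\|_F\quad\text{for all }X.\tag{21}$$

Index rows and columns by $\{0,1\}^n$. For each $a\in\{0,1\}^n$, call $\{(i\oplus a,i)\}_i$ a *diagonal*, where $\oplus$ is addition modulo 2. The Pauli basis is indexed by pairs $(a,a')$. The element $\omega_{a,a'}$ is supported on diagonal $a$, where its entries are $d^{-1/2}(-1)^{a'\cdot i}$ up to a common phase.

By Chernoff's bound, every diagonal contains $\mathcal O(s+n)$ positions of $\Omega$. Each Pauli element $\omega$ therefore has $\|\mathcal P_\Omega\omega\|_F^2\lesssim(s+n)/d$. Since $\sqrt d\,\omega$ is unitary, also $\|\mathcal P_T\omega\|_F^2\le2r/d$. By (19) and (21),

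$$\|\mathcal P_K\omega\|_F^2\lesssim\frac{\bar r+s}d,\qquad\|\mathcal P_KE_{ij}\|_F^2\lesssim\frac{\bar r}d\quad\text{for }(i,j)\notin\Omega.\tag{22}$$

*Step 3 (the signs):* By (21) and a dimension count, there is a unique $Y_S\in K$ with $\mathcal P_TY_S=0$ and $\mathcal P_\Omega Y_S=\mathrm{sign}(\ddot S)$. It is the image of $\mathrm{sign}(\ddot S)$ under a linear map of norm $\mathcal O(1)$ that does not depend on the signs.

For fixed $F$, Hoeffding's inequality therefore gives $|(F|Y_S)|\lesssim t\|\mathcal P_KF\|_F$, except with probability $\mathcal O(e^{-t^2})$. Take $t$ of order $\sqrt n$ for the matrices in (22). Take $t$ of order $\sqrt d$ for $F=xx'^{\rm H}$, where $x,x'$ range over a $1/4$-net of the unit sphere with at most $9^{2d}$ points. For an absolute constant $c_1\ge1$, this yields

$$|Y_S|_{\rm P}\lesssim\sqrt{n(\bar r+s)/d},\qquad\|\mathcal P_\Omega^\perp Y_S\|_\infty\lesssim\varepsilon,\qquad\|Y_S\|_{\rm op}\le c_1\sqrt d.\tag{23}$$

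Put $Y_0=Y_S+4c_1\sqrt d\,Y_L$. By (20) and (23),

$$\frac n\eta\,|Y_0|_{\rm P}^2\lesssim\frac{n^2(\bar r+s)+n^3\bar r}{\eta d}\lesssim\varepsilon^2.\tag{24}$$

*Step 4 (the measurements and (C1)):* Apply Lemma 1 to the Pauli basis, with $K=T+\Omega$, $p=\eta$, and $X=Y_0$. Its hypothesis follows from (4) and (22). By (24), we obtain $Y$ in the range of $\mathcal A^{\rm H}$ with

$$Y-Y_0\in K^\perp,\qquad\|Y-Y_0\|_\infty\lesssim\varepsilon,\qquad\|Y-Y_0\|_{\rm op}\lesssim\varepsilon\sqrt d.$$

Thus $Y=\mathrm{sign}(\ddot S)$ on $\Omega$. Off $\Omega$ its entries are $\mathcal O(\varepsilon)$, and hence have modulus at most $1/2$.

Moreover, $Y=4c_1\sqrt d\,\Pi_0+W$, where $W\in T^\perp$ and $\|W\|_{\rm op}\le(c_1+\mathcal O(\varepsilon))\sqrt d\le2c_1\sqrt d$. The Hermitian part of $Y$ is therefore a multiple of $I$ minus the matrix

$$4c_1\sqrt d\,\Pi^\perp-\tfrac12(W+W^{\rm H})\succeq\sqrt d\,\Pi^\perp,$$

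which annihilates $\Pi$. Since $\mathcal A^{\rm H}\mathcal AY=Y$, condition (C1) holds with $y^\circ=\gamma\mathcal AY$, $\mu=\gamma\sqrt d$, and $\delta=\gamma/2$. As $|\Omega|\lesssim(s+n)d$,

$$\|y^\circ\|=\gamma\|Y\|_F\lesssim\gamma\big(\sqrt{|\Omega|}+\varepsilon d\big)\lesssim\vartheta\sqrt\Lambda.\tag{25}$$

*Step 5 (condition (C2)):* On each diagonal, $\eta^{-1/2}\mathcal A$ acts, up to phases, as a matrix $\Phi$ of the kind in (16). Take an integer $\ell\ge1$ of order $\eta d/n^5$ for which (16) applies. Then $\ell^{-1/2}\lesssim\varepsilon$.

Split a vector $x$ into blocks $x_0,x_1,\dots$ of $\ell$ entries, in decreasing order of modulus. Then $\sum_{j\ge1}\|x_j\|\le\|x\|_1/\sqrt\ell$, and

$$\|x_0\|\lesssim\|\Phi x_0\|\lesssim\|\Phi x\|+\sum_{j\ge1}\|x_j\|.$$

Hence $\|x\|\lesssim\|\Phi x\|+\varepsilon\|x\|_1$. Summing squares over the diagonals gives, for every real matrix $E'$,

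$$\|E'\|_F\lesssim\eta^{-1/2}\|\mathcal AE'\|+\varepsilon\|E'\|_1.\tag{26}$$

Given $(D,E)$, put $D'=\Pi^\perp D\Pi^\perp$, $E'=\mathcal P_\Omega^\perp E$, and $X=\mathcal P_TD+\mathcal P_\Omega E\in K$. Define

$$M=\eta^{-1/2}\|\mathcal A(D+E)\|+\eta^{-1/2}\|D'\|_*+\varepsilon\|E'\|_1,\qquad\mathcal R=\eta^{-1}\mathcal A^{\rm H}\mathcal A.$$

Lemma 1(a) and (22) give $\|\mathcal A\mathcal P_K\|_{\rm op}^2\le3\eta/2$, and $\|\mathcal P_K\mathcal RE_{ij}\|_F\lesssim\varepsilon$ for $(i,j)\notin\Omega$. Therefore

$$\tfrac12\|X\|_F\le\|\mathcal P_K\mathcal RX\|_F\le\|\mathcal P_K\mathcal R(D+E)\|_F+\|\mathcal P_K\mathcal RD'\|_F+\|\mathcal P_K\mathcal RE'\|_F\lesssim M.$$

Since $E'=(D+E)-X-D'$, it follows that $\eta^{-1/2}\|\mathcal AE'\|\lesssim M$. Then (26) gives $\|E'\|_F\lesssim M$. By Step 2,

$$\|(D,E)\|\lesssim\|X\|_F+\|D'\|_F+\|E'\|_F\lesssim M.$$

As $\eta^{-1/2}\le\varepsilon\sqrt d$, this is (C2) with $a_1\lesssim\eta^{-1/2}$ and $a_2\lesssim\varepsilon/\gamma=\sqrt\Lambda/\vartheta$.

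*Step 6 (conclusion):* None of the events above depends on $\gamma$, the stepsizes, the starting point, or the magnitudes of the outliers. By (25), $R_\circ+\|y^\circ\|\lesssim R$. Since $\sqrt\Lambda R/\vartheta\ge\Lambda\ge\eta^{-1/2}$, we have $L\lesssim\sqrt\Lambda R/\vartheta$. With $\lambda_r\gtrsim1/r$, this gives $N_\circ\lesssim N$. Theorem 2 now yields uniqueness and (5). ■

## Appendix C: Proof of Theorem 3

The set $\mathcal E$ is semialgebraic by the Tarski–Seidenberg theorem. Its points that are not interior to it, relative to the manifold of rank-$r$ states, form a semialgebraic set with empty interior. Such a set has lower dimension and is null [22]. We may therefore assume that $\ddot\rho$ is an interior point. Define

$$\mathcal T=\{(D,E):D=D^{\rm H},\ \mathrm{tr}D=0,\ \Pi^\perp D\Pi^\perp\succeq0,\ E\text{ real}\},$$

$$f(E)=\langle\mathrm{sign}(\ddot S),E\rangle+\|\mathcal P_\Omega^\perp E\|_1.$$

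For small $t>0$ we have $\|\ddot S+tE\|_1=\|\ddot S\|_1+tf(E)$.

*Step 1:* We claim that no nonzero $(D,E)\in\mathcal T$ has $\mathcal A(D+E)=0$ and $f(E)\le0$. Suppose that one does. For small $\theta>0$, let $\rho'$ be the normalization to unit trace of $(I+\theta D)^{-1}\ddot\rho\,(I+\theta D)^{-1}$. Then $\rho'\in\mathcal E$.

The kernel of $\rho'$ consists of the vectors $x'=(I+\theta D)x$ with $x\in\ker\ddot\rho$. For these, $x^{\rm H}Dx\ge0$. With $\theta\|D\|_{\rm op}<1$ we obtain

$$x'^{\rm H}Dx'=x^{\rm H}Dx+2\theta\|Dx\|^2+\theta^2(Dx)^{\rm H}D(Dx)\ge\theta\|Dx\|^2\ge\tfrac\theta4\|Dx'\|^2.$$

For $w\perp\ker\rho'$, completing the square gives

$$(x'+w)^{\rm H}D(x'+w)\ge-(4/\theta+\|D\|_{\rm op})\|w\|^2.$$

Since $\rho'$ is positive definite on its range, $\rho'+tD\in C$ for small $t>0$. The pair $(\rho'+tD,\ddot S+tE)$ produces the same data as $(\rho',\ddot S)$ and has no larger objective value. This contradicts $\rho'\in\mathcal E$.

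*Step 2:* By Step 1 and compactness of the unit sphere of the closed cone $\mathcal T$, there are $t\in(0,1)$ and $M>0$ such that the convex function

$$\langle\mathrm{sign}(\ddot S),E\rangle+(1-t)\|\mathcal P_\Omega^\perp E\|_1-t\langle\Pi^\perp,D\rangle+M\|\mathcal A(D+E)\|$$

is nonnegative on $\mathcal T$. In particular, the origin minimizes it over $D\in C-\ddot\rho$ and real $E$.

The optimality condition gives a vector $y$ with $\mathcal A_1^*y+t\Pi^\perp\in\partial I_C(\ddot\rho)$, such that $\mathcal A_2^*y$ equals $\mathrm{sign}(\ddot S)$ on $\Omega$ and has entries of modulus at most $1-t$ elsewhere. Thus (C1) holds with $y^\circ=\gamma y$ and $\mu=\delta=\gamma t$.

Finally, suppose that $D$ is traceless Hermitian, $E$ is real, and $\|\mathcal A(D+E)\|+\Gamma(D,E)=0$. Both of $\pm(D,E)$ lie in $\mathcal T$, and $f\le0$ at one of them. Step 1 gives $(D,E)=0$. Hence $\|\mathcal A(D+E)\|+\Gamma(D,E)$ is a norm on a finite-dimensional space, which proves (C2). Linear convergence follows from Theorem 2. ■
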